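# The Price of Myopia in Target Learning With Stochastic Binary Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a Bayesian learner loses by always measuring at its current estimate. The learner locates a target $V$ from the signs of $V+z_t-\theta_t$, where $z_t$ is Gaussian noise and $\theta_t$ is a threshold of its choice. Chakraborty, Das and Magdon-Ismail set each threshold at the posterior mean, and left open whether this myopic rule is sequentially optimal. We show that it is not, even to first order, and we determine the loss exactly. With a wide Gaussian prior, the rule needs $\ln 4\approx1.386$ times the optimal number of signals to reach a given mean squared error. Conversely, for every log-concave prior, noise level and tolerance, it needs at most $\ln4$ times the optimal number, plus an absolute constant. Bisecting the cube root of the posterior removes the loss, uniformly over the same class of problems.

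## 1 INTRODUCTION

A seller who posts a price learns only whether the buyer accepts it. A clinician who tries a dose may learn only whether the patient responds. In both cases an unknown number must be located from one noisy bit per trial, and the obvious place for the next trial is the current estimate. This paper determines what that choice costs.

When each bit is flipped with a fixed probability, the classical approach measures near the posterior median [Horstein, 1963]. Chakraborty et al. [2011] instead add Gaussian noise to the target before comparing it with the threshold. They place every threshold at the mean of the current belief, call this strategy *myopic*, and analyze an approximate implementation. They leave its sequential optimality open. They also argue that performance is decided once the belief is narrower than the noise, because many heuristics can localize a wide belief.

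Later work supports this view when the prior is held fixed. Kipnis and Duchi [2017] show that the best mean squared error after $T$ signals is asymptotically $\pi/(2T)$ times the noise variance. Kujala [2015] proves asymptotic optimality of greedy information maximization. Results that let the initial range grow [Cai and Wei, 2024, Lau and Scarlett, 2026] use specially built estimators and determine the number of bits up to constant factors. Neither kind of result detects a constant-factor loss during localization.

Without noise, the myopic estimates form the martingale of Dubins [1968] and Simons [1970], which repeatedly splits a distribution at conditional means. Its squared error decays exponentially under moment or boundedness assumptions [Zhang et al., 2024, Zhang and Luo, 2025], and Bilgin et al. [2025] bound its absolute error. We need its exact worst-case exponent over log-concave priors, and we need that exponent to survive noise.

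**Contributions** We prove that the worst-case ratio between the myopic and the optimal number of signals, over log-concave priors, is $\ln4$, up to an additive constant in the number of signals. The Gaussian prior attains this ratio. The lower bound covers both exact inference and the algorithm of Chakraborty et al., so computing the posterior exactly does not avoid it.

The loss occurs while the signals are nearly noiseless. A good threshold then divides the expected squared error by $4$. Along a run of equal signals, the myopic thresholds are Newton iterates on a tail integral, and the error carried by that run shrinks only by a factor of about $e$ per signal.

We also give a rule whose ratio is $1$. As a by-product, we confirm a conjecture of Kipnis and Duchi [2017] on the efficiency of their one-step scheme.

## 2 THE LEARNING PROBLEM

At time $t=0,1,\ldots$ the learner sets $\theta_t$ and observes
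$$x_t=\operatorname{sign}(V+z_t-\theta_t).$$
The $z_t$ are independent standard normals; other noise levels follow by scaling. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

**The Bayesian Setting.** The target is drawn from a known density $p_0$. The posterior satisfies $p_{t+1}(v)\propto p_t(v)\Phi(x_t(v-\theta_t))$, and $p_t$ has mean $\mu_t$ and standard deviation $\rho_t$. A *rule* $\mathsf A$ chooses thresholds from past signals. We use the squared-error cost of Chakraborty et al., so the risk is $R^{\mathsf A}_T=\mathbb E[\rho_T^2]$. For $0<\varepsilon<\rho_0$, define
$$T^{\mathsf A}=\min\{T:R_T^{\mathsf A}\le\varepsilon^2\},\qquad T^*=\min_{\mathsf A}T^{\mathsf A}.$$
Fixing the random seed shows that deterministic rules suffice. Two quantities recur:
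$$L=\log_2\frac{\rho_0}{\varepsilon},\qquad N=L+\frac{\pi}{2\varepsilon^2}.$$

**The Prior.** Unless stated otherwise, $p_0$ is log-concave. Since $\Phi$ is log-concave, so is every posterior.

**Myopic and Central Thresholds.** The *myopic* rule sets $\theta_t=\mu_t$. A threshold is *central* if the posterior has mass at least $1/216$ on each side of it. A rule is central if all its thresholds are.

### 2.1 Log-Concave Beliefs

Marginals of log-concave functions are log-concave [Prékopa, 1973]. We also use the following facts about a log-concave density $p$ with mean $\mu$ and standard deviation $\rho$ [Lovász and Vempala, 2007, Section 5; Fradelizi, 1997].

- **(F1)** $1/(\sqrt{12}\,\rho)\le\sup p\le1/\rho$.
- **(F2)** Each side of $\mu$ has mass at least $1/e$, and $p(\mu)\ge e^{-1}\sup p$.
- **(F3)** $\mathbb E|V-\mu|^k\le C\rho^k$ for $1\le k\le6$.

By (F2), the myopic rule is central. We take densities upper semicontinuous and intervals closed. For an interval $I$ of mass $m(I)>0$, let $a(I)$ be the conditional mean, and call $\ell(I)=m(I)/\sup_Ip$ the *width*. By (F1), the conditional standard deviation lies between $\ell(I)/\sqrt{12}$ and $\ell(I)$. The next properties are folklore.

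**Lemma 1.** *Let $I,J$ have positive mass, and let $I^r$ be $I$ extended by $r\ge0$ at both ends.*

*(a) If $J\subseteq I$, then $\ell(J)\le\ell(I)$.*

*(b) $m(I^r)\le m(I)e^{2r/\ell(I)}$, and hence $\ell(I^r)\le\ell(I)e^{2r/\ell(I)}$.*

*(c) If the endpoints of $J$ are within $r$ of those of $I$, with infinite endpoints agreeing, then $|a(J)-a(I)|\le r$.*

*(d) $m(I)\ell(I)^2\le(\int_Ip^{1/3})^3\le27\,m(I)\ell(I)^2$.*

*Proof.* Let $v$ maximize $p$ on $I$.

(a) This is clear if $v\in J$. Otherwise, by symmetry, let $J$ have left endpoint $u>v$. Then $\sup_Jp=p(u)$. Integrate $p(u+s)/p(u)\le p(v+s)/p(v)$ over $0\le s\le|J|$.

(b) By Prékopa's theorem, $\ln m(I^r)$ is concave in $r$, including for small negative $r$. Its left derivative at $0$ is at most $2/\ell(I)$.

(c) Conditional means increase with each endpoint, so $a(J)\le a(I+r)$. The ratio $p(\cdot+r)/p(\cdot)$ is nonincreasing, so $a(I+r)\le a(I)+r$. If $I+r$ has no mass, the support of $p$ lies left of $\inf I+r$, and again $a(J)\le a(I)+r$. The other direction is symmetric.

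(d) Let $g=p\mathbf 1_I/p(v)$. Integrate $g(v+s)\le g(v+s)^{1/3}\le g(v+s/3)$ over $s$. ∎

### 2.2 A Lower Bound for Every Rule

Our benchmark adds a counting argument to the Fisher information bound of Kipnis and Duchi [2017]. One signal has Fisher information $\mathcal I(V-\theta)$, where $\mathcal I(d)=\phi(d)^2/(\Phi(d)\Phi(-d))$. This function is integrable, and $\mathcal I\le2/\pi$ by their Lemma 7.

**Theorem 1.** *Always $T^*\ge L-2$. For each $\eta\in(0,1)$ there is $\Gamma_\eta$ such that $T^*\ge(1-\eta)N-C_\eta$ whenever $\rho_0\ge\Gamma_\eta\varepsilon$.*

*Proof.* Take a rule with $R_T\le\varepsilon^2$. Its estimate has at most $2^T$ values, and $p_0\le1/\rho_0$. Thus $\Pr[|V-\mu_T|\le s]\le2^{T+1}s/\rho_0$, which gives $R_T\ge\rho_0^24^{-T}/12$. This proves the first claim, and also the second when $\varepsilon>1$.

Now let $\varepsilon\le1$ and $\eta<1/3$. Choose a smooth $\chi$ with values in $[0,1]$, support in $[\eta/4,1-\eta/4]$, and $\int\chi^2=1-\eta$. Let $F$ be the prior distribution function, and define the density $q=p_0\,\chi(F)^2/(1-\eta)$. Bounding $\ln p_0$ by its tangent gives
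$$|(\ln p_0)'|\le \frac{p_0}{\min(F,1-F)}\le\frac4{\eta\rho_0}$$
almost everywhere on the support of $q$. Hence $\int q'^2/q\le C_\eta/\rho_0^2$.

Since $p_0\ge(1-\eta)q$, the van Trees inequality [Gill and Levit, 1995] for the prior $q$ yields
$$\varepsilon^2\ge\frac{1-\eta}{C_\eta\rho_0^{-2}+\sum_{t<T}\mathbb E_q\,\mathcal I(V-\theta_t)}.$$
The threshold $\theta_t$ has at most $2^t$ values, and $q\le2/\rho_0$. So the $t$-th summand is at most $\min\{2/\pi,\,C2^t/\rho_0\}$. As $T\ge\log_2\rho_0-2$, the sum is at most $\frac2\pi(T-\log_2\rho_0)+C$. For large $\Gamma_\eta$, therefore,
$$T\ge\log_2\rho_0+(1-2\eta)\frac{\pi}{2\varepsilon^2}-C\ge(1-3\eta)N-C_\eta .$$
Rescaling $\eta$ finishes the proof. ∎

## 3 THE ALGORITHM

The cells of a fine optimal quantizer for $p$ carry nearly equal shares of $p^{1/3}$ [Panter and Dite, 1951]. We apply this principle to the posterior, one signal at a time. The rule needs neither $\varepsilon$ nor a horizon.

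> **Algorithm 1** The Cube-Root Rule
>
> **for** $t=0,1,2,\ldots$ **do**
> 1. Set $\theta_t$ at the median of the density proportional to $p_t^{1/3}$.
> 2. Observe $x_t$ and compute $p_{t+1}$.
> 3. Report $\mu_{t+1}$.

**Lemma 2.** *The cube-root rule is central, and $R_t^{\rm cr}\le C(\rho_0^24^{-t}+1)$.*

*Proof.* Put $Q=\int p_t^{1/3}$, $y_t=Q^{3/2}$ and $\ell=1/\sup p_t$. By Lemma 1(d) and (F1),
$$\rho_t\le\ell\le y_t\le\sqrt{27}\,\ell\le18\rho_t.$$
If $I$ is either side of $\theta_t$, Lemma 1(a,d) gives $27m(I)\ell^2\ge Q^3/8\ge\ell^2/8$. So $\theta_t$ is central.

The normalizing constants cancel in
$$\mathbb E[y_{t+1}^2\mid p_t]=\sum_{x=\pm1}\Big(\int p_t(v)^{1/3}\,\Phi(x(v-\theta_t))^{1/3}\,dv\Big)^3.$$
Each integral is at most $Q$. It is also at most
$$\frac Q2+\ell^{-1/3}\int_0^\infty\Phi(-s)^{1/3}ds\le\frac Q2\Big(1+\frac C{y_t}\Big).$$
Use the first bound when $y_t\le1$ and the second otherwise. This gives $\mathbb E[y_{t+1}^2\mid p_t]\le y_t^2/4+Cy_t$. Hence $\|y_{t+1}\|_2\le\frac12\|y_t\|_2+C$, and the claim follows by iteration. ∎

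## 4 ANALYSIS

We state the three main results first and prove them afterwards. The first is the lower bound.

**Theorem 2.** *Let $p_0$ be Gaussian. For all $\rho_0>0$ and $T\ge1$,*
$$R_T^{\rm my}\ge c\,\rho_0^2\,T^{-3/4}e^{-T}.$$
*Consequently $T^{\rm my}\ge L\ln4-\frac34\ln(1+L)-C$. The same bounds hold for the algorithm of Chakraborty et al. [2011], with constants depending on its switch-over parameter $\rho^*$.*

After $\lceil\log_2\rho_0\rceil$ signals, the cube-root rule has risk $O(1)$. The myopic risk at that time is still at least $\rho_0^{2-\log_2e-o(1)}$, where $2-\log_2e\approx0.557$. The next result says that no log-concave prior forces a larger ratio of signal counts.

**Theorem 3.** *For every log-concave prior, every $\varepsilon\in(0,\rho_0)$ and every $\eta>0$,*
$$T^{\rm my}\le\max\{(1+\eta)T^*,\;L\ln4\}+C_\eta .$$
*In particular, $T^{\rm my}\le T^*\ln4+C$.*

The cube-root rule avoids the second term of the maximum.

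**Theorem 4.** *Under the same assumptions, $T^{\rm cr}\le N+C\ln(2+1/\varepsilon)$ and $T^{\rm cr}\le(1+\eta)T^*+C_\eta$.*

For Gaussian priors, these theorems give
$$T^{\rm my}=(1+o(1))\max\{T^*,\;2\ln(\rho_0/\varepsilon)\}$$
along any sequence of problems with $T^*\to\infty$. If $\varepsilon$ is fixed and $\rho_0\to\infty$, then $T^*=\log_2\rho_0+O(1)$, and so $T^{\rm my}/T^*\to\ln4$.

The proofs follow the three phases that Chakraborty et al. observed in simulations: truncation, collapse and convergence.

### 4.1 Truncation and Collapse

We begin without noise. Let $I_\emptyset=\mathbb R$. For a string $w$ of signs, let $I_{w+}$ and $I_{w-}$ be the parts of $I_w$ to the right and left of its conditional mean under $p_0$. Write $m_w,a_w,\ell_w$ for the mass, mean and width of the *cell* $I_w$. By (F2) and Lemma 1(a),
$$\ell_w/e\le\ell_{w\pm}\le\ell_w.\tag{1}$$

**Lemma 3.** *For all $t\ge0$,*
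$$\sum_{|w|=t}m_w\ell_w\le C\rho_02^{-t}\qquad\text{and}\qquad\sum_{|w|=t}m_w\ell_w^2\le C\rho_0^2e^{-t}.$$

*Proof.* Let $j\in\{1,2\}$.

*Truncation.* After $k\ge1$ plus signs, the cell is a half-line $I_{+^k}=[b_k,\infty)$, with $b_1=\mu_0$. The function $H(b)=\mathbb E(V-b)_+$ is log-concave by Prékopa's theorem, and
$$b_{k+1}=b_k-H(b_k)/H'(b_k).$$
The tangent bound for $\ln H$ gives $H(b_{k+1})\le H(b_k)/e$. Also $H(b_1)\le\rho_0$. Since $p_0\le m_{+^k}/\ell_{+^k}$ on the cell, $H(b_k)\ge m_{+^k}\ell_{+^k}/2$. All widths are at most $\sqrt{12}\rho_0$, so
$$m_{+^k}\,\ell_{+^k}^{\,j}\le C\rho_0^je^{-k}.\tag{2}$$

*Collapse.* Let $u$ consist of $k$ plus signs and then a minus sign, so $I_u=[b_k,b_{k+1}]$. Each endpoint is the mean of a cell containing $I_u$. By (F2), $p_0\ge e^{-1}\sup_{I_u}p_0$ at both endpoints, and hence throughout $I_u$. Thus $|I_u|\le e\ell_u$. Moreover, on $I_u$ the function $\ln p_0$ has oscillation at most $1$ and total variation at most $2$.

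Let $J\subseteq I_u$ be a cell on which $\ln p_0$ has oscillation $\omega_J$. Its mean divides its length in proportions $(1\pm\delta_J)/2$, with $\delta_J\ge0$. The first moments about the mean balance, so
$$\Big(\frac{1+\delta_J}{1-\delta_J}\Big)^2\le e^{\omega_J},\qquad\text{whence}\qquad\delta_J\le\frac{\omega_J}4\le\frac14.$$
The cells $n$ levels below $I_u$ therefore have length at most $(5/8)^n|I_u|$, and they satisfy $\sum\delta_J^2\le1/8$.

Let $S_n=\sum|J|^{j+1}$ over these cells. Splitting $J$ multiplies its contribution by at most $2^{-j}(1+3\delta_J^2)$. Hence
$$2^{j(n+1)}S_{n+1}\le2^{jn}S_n+\big(2^j(5/8)^{j+1}\big)^n|I_u|^{j+1}.$$
The base in the last term is $25/32$ or $125/128$, so $S_n\le C2^{-jn}|I_u|^{j+1}$. Using (1) and (2),
$$\sum_Jm(J)\ell(J)^j\le\frac{m_u}{\ell_u}S_n\le C2^{-jn}m_u\ell_u^j\le C\rho_0^je^{-k}2^{-jn}.$$

Strings beginning with a minus sign are symmetric. Summing over the length $k$ of the initial run gives
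$$\sum_{|w|=t}m_w\ell_w^j\le C\rho_0^j\sum_{k=0}^te^{-k}2^{-j(t-k)}.$$
Both claims follow because $2<e<4$. ∎

We now restore the noise. Let $P_w$ be the probability that the myopic learner observes the string $w$, and let $\mu_w,\rho_w$ be the resulting posterior mean and standard deviation. Lemma 1(c) ensures that errors in the thresholds add up rather than multiply.

**Lemma 4.** *If $\ell_w\ge100|w|^2$, then $|\mu_w-a_w|\le10|w|^2$, $P_w\le2m_w$ and $\rho_w\le3\ell_w$.*

*Proof.* We induct on $t=|w|$; the case $t=0$ follows from (F1). By (1), the hypothesis holds for every prefix of $w$. So the myopic thresholds $\theta_0,\dots,\theta_{t-1}$ along $w$, which are fixed numbers, lie within $D=10(t-1)^2$ of the noiseless ones.

Up to a null event, the learner observes $w$ exactly when $V$ lies in the possibly empty interval
$$J=\Big[\max_{i:\,w_i=+}(\theta_i-z_i),\ \min_{i:\,w_i=-}(\theta_i-z_i)\Big].$$
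This interval is independent of $V$. Its endpoints are within $r=D+Z$ of those of $I_w$, where $Z=\max_{i<t}|z_i|$. Put $W=m(J)/m_w$ and $\ell=\ell_w$. Then $P_w=m_w\mathbb EW$, and the posterior is the $W$-weighted mixture of the laws of $V$ conditioned on $J$.

The bound $p_0\le m_w/\ell$ on $I_w$, together with Lemma 1(b), gives
$$1-2r/\ell\le W\le e^{2r/\ell}.$$
We have $\mathbb EZ^2\le t$, and by convexity $\mathbb Ee^{Z/t}\le\mathbb Ee^{|z_0|}<3$. Therefore
$$\mathbb EW\ge0.8,\qquad\mathbb Ee^{6r/\ell}\le e^{0.6}\,3^{0.06}<2.$$
In particular $P_w\le2m_w$ and $\mathbb EW^2\le2$. By Lemma 1(c) and Cauchy–Schwarz,
$$|\mu_w-a_w|\le D+\frac{\mathbb E[WZ]}{\mathbb EW}\le D+2\sqrt t\le10t^2.$$
Finally, $r\le\ell e^{2r/\ell}$, and $\ell(J)\le\ell e^{2r/\ell}$ by Lemma 1(a,b). Thus
$$\rho_w^2\le\frac{\mathbb E[W(\ell(J)^2+r^2)]}{\mathbb EW}\le5\ell^2.\qquad∎$$

### 4.2 Convergence

Let $\Delta(p,\theta)$ be the expected decrease in variance from one signal at $\theta$, when the belief is $p$.

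**Lemma 5.** *Let $p$ be log-concave with mean $\mu$ and standard deviation $\rho$, and let $d=\theta-\mu$. Then*
$$\tfrac2\pi\rho^4-C\rho^4(\rho^2+d^2)\le\Delta(p,\theta)\le\tfrac2\pi\rho^4+C\rho^5.\tag{3}$$
*If $\theta$ is central, then $\Delta(p,\theta)\ge h(\rho^2)$, where $h(y)=\frac2\pi\,y^2/(1+C_1y)$ and $C_1$ is absolute.*

*Proof.* By symmetry, assume $d\ge0$. Put $U=V-\mu$, $g(u)=\Phi(u-d)$ and $q=\mathbb Eg(U)$. Then
$$\Delta=\frac{\kappa^2}{q(1-q)}\ge4\kappa^2,\qquad\kappa=\mathbb E[U(g(U)-g(0))]\ge0.$$
The mean value theorem and (F3) give
$$\kappa\ge\mathbb E[U^2\phi(|U|+d)]\ge\phi(0)\rho^2(1-C\rho^2-d^2).$$
Since $4\phi(0)^2=2/\pi$, the lower bound in (3) follows.

For the upper bound, (F2) gives $q\ge g(0)/e$ and $1-q\ge1/(2e)$. Factor $g(U)-g(0)$ as a difference of squares and apply Cauchy–Schwarz:
$$\Delta\le C\,\mathbb E\Big[U^2\big(\sqrt{g(U)}-\sqrt{g(0)}\big)^2\Big].$$
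The derivative of $\sqrt\Phi$ is bounded and tends to $0$ at $-\infty$. Split the expectation at $|U|=d/2$ and use (F3). This gives $\Delta\le\frac2\pi\rho^4+C\rho^5$ for all $d$ above an absolute constant $d_0$.

For $d\le d_0$, Taylor's theorem gives $\kappa=\phi(d)\rho^2+O(\rho^3)$ and $q=\Phi(-d)+O(\rho)$. So $\Delta=\mathcal I(d)\rho^4+O(\rho^5)$ when $\rho$ is below a small constant. For larger $\rho$, use $\Delta\le\rho^2\le C\rho^5$.

Now let $\theta$ be central, and put $\alpha=1/216$. Chebyshev's inequality gives $d^2\le\rho^2/\alpha$, so (3) proves the last claim for $\rho$ below a small constant. For larger $\rho$, let $U'$ be an independent copy of $U$, so that
$$\kappa=\mathbb E[(U-U')(g(U)-g(U'));\,U>U'].$$
By (F1), the event $\{U'\le d,\ U\ge d+\alpha\rho/2\}$ has probability at least $\alpha^2/2$. Hence $\kappa\ge c\rho$ and $\Delta\ge c\rho^2$, which suffices if $C_1$ is large. ∎

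**Lemma 6.** *For a central rule and any $s>0$, we have $R_{t+n}\le s^2$ whenever*
$$n\ge\frac{\pi}{2s^2}+C\ln^+\frac{R_t}{s^2}.$$

*Proof.* The function $h$ is convex, so $R_{i+1}\le R_i-h(R_i)$ by Lemma 5 and Jensen's inequality. It is also increasing, so $\int_{R_{i+1}}^{R_i}dy/h(y)\ge1$. If $R_{t+n}>s^2$, then
$$n<\int_{s^2}^{R_t}\frac{dy}{h(y)}\le\frac\pi2\Big(\frac1{s^2}+C_1\ln\frac{R_t}{s^2}\Big).\qquad∎$$

When $\varepsilon$ is comparable to $\rho_0$, the shape of the prior matters and $N$ need not approximate $T^*$. We then compare rules directly, exchanging one signal at a time as in Lindeberg's replacement method.

**Lemma 7.** *If $\mathsf B$ is central and $\rho_0\le\Gamma\varepsilon$, then $T^{\mathsf B}\le(1+\eta)T^*+C_{\Gamma,\eta}$ for every $\eta>0$.*

*Proof.* First let $\rho_0\le1$, and let $\mathsf A$ attain $T^*$. Run both rules on the same $V$ with independent noise, each seeing only its own signals. Let $p$ be the posterior given $i$ signals of $\mathsf A$ and $j$ signals of $\mathsf B$. It is log-concave. Write $\mu,\rho$ for its mean and standard deviation, and put $G(i,j)=\mathbb E\rho^2$. By (3),
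$$G(i,j+1)-G(i+1,j)=\mathbb E[\Delta(p,\theta_i^{\mathsf A})-\Delta(p,\theta_j^{\mathsf B})]\le C\,\mathbb E[\rho^5+\rho^6+\rho^4(\theta_j^{\mathsf B}-\mu)^2].$$

By Jensen's inequality and (F3), $\|\rho\|_6$ and $\|\mu-\mu_0\|_6$ are at most $C\rho_0$. The same bounds hold for $\mathsf B$'s own posterior, and centrality gives $|\theta_j^{\mathsf B}-\mu_j^{\mathsf B}|\le C\rho_j^{\mathsf B}$. By Hölder's inequality, the right side above is at most $C\rho_0^5$. Summing over $i+j=T^*-1$ gives
$$R^{\mathsf B}_{T^*}\le\varepsilon^2+CT^*\rho_0^5.$$

While the risk exceeds $\varepsilon^2$, each further signal lowers it by at least $h(\varepsilon^2)\ge c\rho_0^4/\Gamma^4$. So $T^{\mathsf B}\le(1+C\Gamma^4\rho_0)T^*+1$. This proves the lemma when $\rho_0\le c_{\Gamma,\eta}$. Otherwise $\varepsilon\ge c_{\Gamma,\eta}/\Gamma$, and Lemma 6 gives $T^{\mathsf B}\le C_{\Gamma,\eta}$. ∎

### 4.3 Proofs of the Main Results

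**Proof of Theorem 2.** Take $\mu_0=0$, and let $C_2$ be a large constant. Even a learner who sees every $V+z_t$ has risk at least $\rho_0^2/(1+T\rho_0^2)$. This implies the risk bound when $\rho_0\le C_2T^{5/2}$, so assume $\rho_0>C_2T^{5/2}$.

Write the noiseless thresholds along the all-plus string as $b_k=\rho_0\beta_k$. They increase to infinity, and
$$\beta_{k+1}=\frac{\phi(\beta_k)}{\Phi(-\beta_k)}=\beta_k+\beta_k^{-1}-2\beta_k^{-3}+O(\beta_k^{-5}).$$
Thus $\beta_{k+1}^2=\beta_k^2+2-3\beta_k^{-2}+O(\beta_k^{-4})$. This gives first $\beta_k^2=2k+O(\ln k)$, and then
$$\beta_k^2=2k-\tfrac32\ln k+O(1).\tag{4}$$
For $\beta\ge0$, the half-line $[\rho_0\beta,\infty)$ has width of order $\rho_0/(1+\beta)$ and mass of order $e^{-\beta^2/2}/(1+\beta)$. Hence $\ell_{+^T}\ge c\rho_0/\sqrt T\ge100T^2$. By Lemma 4, the first $T$ myopic thresholds along the all-plus string are at most $b_T+10T^2$.

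The same is true for the algorithm of Chakraborty et al. Along this string, as long as its belief has standard deviation above $\rho^*$, it replaces the belief by the prior truncated to $(\theta_t-2,\infty)$ and measures at the new mean. By induction, $\theta_t\le b_{t+1}$ for $t<T$. The truncation phase does last this long: by Lemma 1(a), the standard deviation stays at least $\ell_{+^T}/\sqrt{12}$, which exceeds $\rho^*$ if $C_2$ is large.

Let $I=[b_T+12T^2,\infty)$. If $V\in I$ and $\max_{t<T}|z_t|\le2T^2$, either learner sees only plus signs, and so reports a fixed number. The condition on the noise has probability at least $1/2$ and is independent of $V$. The risk is therefore at least
$$\tfrac12\,m(I)\operatorname{Var}(V\mid V\in I)\ge m(I)\ell(I)^2/24.\tag{5}$$
The left endpoint of $I$ is $\rho_0(\beta_T+O(T^{-1/2}))$. By (4), the right side of (5) has order
$$\rho_0^2\,T^{-3/2}e^{-\beta_T^2/2}\asymp\rho_0^2\,T^{-3/4}e^{-T}.$$
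Finally, risk at most $\varepsilon^2$ forces $T+\frac34\ln T\ge L\ln4-C$, which gives the bound on the number of signals. ∎

**Proof of Theorem 3.** Let $\eta\le1/4$. We first show that $R_T^{\rm my}\le\varepsilon^2$ whenever
$$T\ge\max\{(1-2\eta)^{-2}N,\ L\ln4\}+C_\eta.\tag{6}$$
Put $K=300T^2$ and $t_1=\lceil L+\eta T\rceil$. Condition (6) implies $1/\varepsilon\le\sqrt T$ and
$$T-t_1\ge\frac{\pi}{2(1-2\eta)\varepsilon^2}+\eta T-1>0.\tag{7}$$

Let $\tau$ be the first time at which the observed string $w$ has $\ell_w<K$. By (1), Lemma 4 applies up to and including time $\min(\tau,T)$. In particular, $\rho_\tau\le3K$ if $\tau\le T$. We split $\mathbb E\rho_T^2$ into three parts, taking $C_\eta$ large enough for each.

*The event $\tau>T$.* By Lemmas 4 and 3, it contributes at most
$$18\sum_{|w|=T}m_w\ell_w^2\le C\rho_0^2e^{-T}\le\eta\varepsilon^2.$$

*The event $t_1<\tau\le T$.* The same lemmas give
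$$\Pr[\tau>t_1]\le\frac2K\sum_{|w|=t_1}m_w\ell_w\le\frac{C\varepsilon\,2^{-\eta T}}K.$$
The posterior variance is a supermartingale, so this event contributes at most
$$9K^2\Pr[\tau>t_1]\le CT^{5/2}2^{-\eta T}\varepsilon^2\le\eta\varepsilon^2.$$

*The event $\tau\le t_1$.* Apply Lemma 6 with prior $p_\tau$ and $s^2=(1-2\eta)\varepsilon^2$. Its logarithmic term is $O(\ln T)$, so by (7) enough signals remain. This event contributes at most $(1-2\eta)\varepsilon^2$.

So (6) suffices. If $\rho_0\ge\Gamma_\eta\varepsilon$, Theorem 1 gives $N\le(T^*+C_\eta)/(1-\eta)$. Otherwise Lemma 7 applies. Rescaling $\eta$ proves the first claim. For the second, take $1+\eta=\ln4$ and use $L\le T^*+2$. ∎

**Proof of Theorem 4.** By Lemma 2, the risk at time $\lceil L\rceil$ is at most $C(\varepsilon^2+1)$. Lemma 6 then gives the first bound, which is at most $(1+\eta)N+C_\eta$. After rescaling $\eta$, the second bound follows from Theorem 1 if $\rho_0\ge\Gamma_\eta\varepsilon$, and from Lemma 7 otherwise. ∎

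## 5 EXAMPLES

**Tightness up to an Additive Constant.** Let $p_0$ be exponential with mean $\rho_0$, and let $\varepsilon=1$. Then $b_k=k\rho_0$ and $\ell_{+^k}=\rho_0$. The argument for (5) gives $R_T^{\rm my}\ge c\rho_0^2e^{-T}$ whenever $\rho_0\ge100T^2$. With Theorems 3 and 4, this shows that $T^{\rm my}=T^*\ln4+O(1)$ as $\rho_0\to\infty$.

**The Posterior Median.** On the same problem, measuring at the median is worse. Along the all-plus string the likelihood is increasing, so $p_t(v+s)\ge p_t(v)e^{-s/\rho_0}$ for $s\ge0$. Hence $\sup p_t\le1/\rho_0$. The next signal is then positive with probability at least $1/2-1/\rho_0$, and (F1) gives
$$R_T\ge(1/2-1/\rho_0)^T\rho_0^2/12.$$
So the median rule needs at least $(2-o(1))T^*$ signals.

**A Prior That Is Not Log-Concave.** Theorem 3 fails for general priors. Let $V=M$ with probability $M^{-2}$ and $V=0$ otherwise. Take $\varepsilon=1/2$ and $M$ large. One threshold at $M/2$ has risk at most $M^2\Phi(-M/2)$, so $T^*=1$.

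A threshold in $[0,1]$ multiplies the odds of $V=M$ by at most $1/\Phi(-1)<7$. By induction, the myopic estimate stays in $[0,1]$ on every path for $t\le\log_7(M/2)$. Until then its risk is at least $(1-1/M)^2>\varepsilon^2$. Thus $T^{\rm my}$ is unbounded while $T^*=1$.

**The Scheme of Kipnis and Duchi.** For log-concave priors, Kipnis and Duchi [2017, Section IV-C] choose the threshold $\theta$ that satisfies
$$\mathbb E[V-\theta\mid V>\theta]=\mathbb E[\theta-V\mid V<\theta]$$
under the current posterior. They conjecture that $TR_T\to\pi/2$.

Call the common value above $s$, so that $|\theta-\mu_t|\le s$. The posterior survival function $S$ is log-concave. Hence there is $\gamma\ge0$ with $S(\theta+u)\le S(\theta)e^{-\gamma u}$ for all real $u$. Integrating over $u>0$ gives $\gamma s\le1$. By (F2),
$$1/e\le S(\mu_t)\le S(\theta-s)\le eS(\theta).$$
By symmetry, each side of $\theta$ has mass at least $e^{-2}$, so their rule is central. Lemma 6 gives $\limsup TR_T\le\pi/2$, and Theorem 1 gives the matching lower bound. This proves the conjecture.
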